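\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qb}{\bar q}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\distrib}{\overset{\mathcal D}{=}}

\begin{document}
\title{Empty Spheres and the Singularity of Infinite-Volume\\ Gibbs Measures of Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A limiting Gibbs measure of a spin glass is a random probability measure on the unit ball of a Hilbert space. Arguin showed that it is singular with respect to finite-dimensional Lebesgue measure if the Ghirlanda-Guerra identities hold for all functions of the overlap. We assume the identities only for the overlap itself or, more generally, invariance under a single linear cavity map. Ultrametricity can then fail. We prove that, almost surely, any $n$ points of the support lie on a sphere of radius at most $\max\{1,\sqrt n/2\}$ with no point of the support inside. It follows that the support is null for every non-atomic log-concave measure, and that each of its $d$-dimensional affine sections lies on a sphere of radius at most $\max\{1,\sqrt d/2\}$. This last radius is optimal for every $d\geq2$. Conversely, every probability measure on a Euclidean sphere is, up to a similarity and a positive density, a section of some solution of the identities.
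\end{abstract}

\section{The Support of the Gibbs Measure}

Consider centered Gaussian Hamiltonians $(H_N(\sigma),\sigma\in\{-1,1\}^N)$ with covariance $N r_N(\sigma,\sigma')$, where $r_N(\sigma,\sigma)=1$. We take $r_N$ as the overlap. For the Edwards-Anderson model it is the link overlap, and for the Sherrington-Kirkpatrick (SK) model it is the square of the site overlap. By the Dovbysh-Sudakov theorem, the overlaps of replicas converge in law, along subsequences, to the inner products of vectors sampled from a random probability measure $\mu$ on the unit ball of a Hilbert space $\hilbert$. Arguin \cite{Arguin} proposed to regard $\mu$ as the infinite-volume Gibbs measure. He asked whether it can have a continuous part, whether it is pure point, and whether it lives on a sphere. His main result \cite[Corollary 3.6]{Arguin} is that $\mu$ is singular with respect to Lebesgue measure on finite-dimensional balls, provided the Ghirlanda-Guerra identities hold for \emph{every} continuous function of the overlap.

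The solutions of these extended identities are now understood. Panchenko proved that their support lies on a sphere \cite{Pan10} and is ultrametric \cite{Pan13}, so that its finite-dimensional sections are finite sets. The extended identities hold for generic mixed $p$-spin models. Recently Aronow and Lopatto \cite{AL} obtained them for mixed even $p$-spin models, including the SK model, with the site overlap replaced by its absolute value at zero field.

For a general Hamiltonian, however, the argument of Ghirlanda and Guerra \cite{GG} gives the identities for one function only, the covariance. We call these the \emph{first-order} identities. Likewise, the stochastic stability of Aizenman and Contucci \cite{AC} is available for one cavity field only. The closest work under such a hypothesis is that of Arguin and Chatterjee \cite{ArCh}. They proved that limiting Gibbs measures are stochastically stable wherever the limiting free energy exists and is differentiable, and that the support of a stable measure is either one vector or infinite-dimensional. They also showed by examples that it need not be ultrametric, and that the norm need not be constant on it. Their dichotomy concerns the whole support, and it leaves open whether $\mu$ can have an absolutely continuous part in some finite-dimensional subspace.

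In this paper we determine, up to similarity, which finite-dimensional sections of the support are possible under the first-order identities or under stochastic stability. The main result, Theorem \ref{thm:main}, is that under either hypothesis every finite subset of the support lies on an \emph{empty sphere} in the sense of Delaunay, that is, a sphere with no point of the support inside. It has two consequences, c.f.\ Corollaries \ref{cor:sections} and \ref{cor:singular}. Each $d$-dimensional affine section of the support lies on a sphere of radius at most $\max\{1,\sqrt d/2\}$. Moreover $\mu$ is singular with respect to all non-atomic log-concave measures on $\hilbert$ at once, including the infinite-dimensional Gaussian ones.

The statement on sections cannot be improved. The radius is optimal for every $d\geq2$, and any measure on any Euclidean sphere occurs as a section, up to a similarity and a positive density, c.f.\ Proposition \ref{prop:sharp}. In particular, a solution of the first-order identities is always singular, but it may have no atoms and may lie on no single sphere. This answers the three questions of \cite{Arguin} for this class. Under the extended identities Panchenko's theorem says more, and we claim nothing new in that case.

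The proof in \cite{Arguin} follows Parisi and Talagrand \cite{PT} and rests on the repetition of overlap values. It is not available here, because the overlap may have a continuous distribution. We use the energy instead. A stable measure is itself a Gibbs measure for an arbitrarily strong linear Gaussian field. By convexity of the free energy, as in \cite{GG}, the normalized energy of a replica $v$ is close to $\|v\|^2-\qb$, where $\qb$ does not depend on the replica. But the energy is a linear function of $v$, and equating the two gives the equation of a sphere. Its center is proportional to the conditional mean of the field given the replicas. The conditional law of the field is more log-concave than the Gaussian, and the inequalities of Brascamp-Lieb \cite{BL} and Harg\'e \cite{Harge} then yield the emptiness of the sphere and its radius.

Section \ref{sec:def} fixes the definitions and constructs the examples. Section \ref{sec:geom} begins with the Gaussian estimate. We then show that the stable laws are exactly the mixtures of solutions of the first-order identities, c.f.\ Theorem \ref{thm:equiv}. This proves one inclusion in Conjecture 2 of \cite{ArCh}; the other inclusion is false. The main theorem and its corollaries come last.

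\section{Overlap Identities and Their Solutions}
\label{sec:def}

\subsection{Definitions}

Let $\ball$ be the closed unit ball of a separable infinite-dimensional Hilbert space $\hilbert$. Let $\mu$ be a random probability measure on $\ball$, and let $S$ be its support in the norm topology. The \emph{replicas} $v_1,v_2,\dots$ are iid with law $\mu$, given $\mu$. We set $q_{ij}=v_i\cdot v_j$ for $i\neq j$. The symbol $\E$ averages over all randomness, replicas included. A \emph{test function of order $n$} is a continuous function $F$ of $(q_{ij})_{i<j\leq n}$.

We write $\mu\distrib\mu'$ if the two arrays $(q_{ij})_{i\neq j}$ have the same law. The array determines $\mu$ up to a linear isometry of the closed span of its support, see \cite{PanDS} and \cite[Proposition 1.3]{ArCh}. Hence $\mu\distrib\mu'$ implies that all measurable isometry-invariant functions of the measure and its replicas, such as the norms $\|v_j\|$, have the same joint law.

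\begin{df}
The measure $\mu$ satisfies the \emph{first-order Ghirlanda-Guerra identities} if, for all $n\geq1$ and all test functions $F$ of order $n$,
\begin{equation}
n\,\E[Fq_{1,n+1}]=\E[F]\,\E[q_{12}]+\sum_{l=2}^n\E[Fq_{1l}]\ .
\label{eqn:gg}
\end{equation}
It satisfies the \emph{Aizenman-Contucci identities} if, for all such $n$ and $F$,
\begin{equation}
\E[Fa_n]=0,\qquad a_n:=\sum_{i<j\leq n}q_{ij}-n\sum_{i\leq n}q_{i,n+1}+\frac{n(n+1)}2\,q_{n+1,n+2}\ .
\label{eqn:ac}
\end{equation}
\end{df}

The extended identities assumed in \cite{Arguin} contain \eqref{eqn:gg} as a special case.

Let $B_t$ be a cylindrical Brownian motion on $\hilbert$ independent of $\mu$, so that $\E[(B_t\cdot v)(B_s\cdot w)]=\min(s,t)\,v\cdot w$. The cavity map, normalized as in \cite{ArCh}, sends $\mu$ to
\begin{equation}
\mu_t(dv):=Z_t^{-1}e^{B_t\cdot v-t\|v\|^2/2}\mu(dv),\qquad Z_t:=\int e^{B_t\cdot v-t\|v\|^2/2}\mu(dv)\ .
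\label{eqn:cavity}
\end{equation}
The process $(\mu_t)$ is Markov, and its transitions commute with isometries.

\begin{df}
We call $\mu$ \emph{stable} if $\mu_\tau\distrib\mu$ for at least one $\tau>0$.
\end{df}

A \emph{section} of $S$ is a set $S\cap L$, where $L$ is a finite-dimensional affine subspace of $\hilbert$. Its dimension is by definition that of $L$.

\subsection{Examples}

\subsubsection{Mixed products of Poisson processes}

The following measures are built from the one-level cascades of Ruelle \cite{Ruelle}. We take a product of cascades and let the configuration choose its own temperature in each factor.

Fix $k\geq1$, a vector $r\in(0,\infty)^k$ and a number $\qb>0$. Let $\pi$ be a probability measure on a compact subset of
\[
X:=\big\{x\in\R^k:\ \|x\|\leq1,\quad \|x\|^2-r\cdot x=\qb,\quad x_a=0\text{ or }x_a>r_a\text{ for each }a\big\}\ .
\]
Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes on $\R$ with intensities $e^{-r_ay}dy$. Attach orthonormal vectors $e_{a,y}\in\hilbert$ to the points $y\in\Pi_a$, $a\leq k$. Put
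\begin{equation}
M:=\int\pi(dx)\sum_{(y_a)}\exp\Big(\sum_ax_ay_a\Big)\,\delta_{\sum_ax_ae_{a,y_a}}\ ,\qquad \mu:=M/M(\ball)\ ,
\label{eqn:example}
\end{equation}
where one point $y_a\in\Pi_a$ is chosen for each $a$ with $x_a>0$. By compactness, the non-zero values of $x_a$ lie in $[r_a+\delta,1]$ for some $\delta>0$. Since $\sum_{y\in\Pi_a}(e^{(r_a+\delta)y}+e^y)<\infty$ a.s., the total mass is finite.

\begin{prop}
The measure \eqref{eqn:example} satisfies \eqref{eqn:gg}, and $\E[q_{12}]=\qb$.
\label{prop:example}
\end{prop}

\begin{proof}
We check the linear case of Panchenko's invariance property \cite{PanInv}. Split $\E[F]$ according to the vectors $x^1,\dots,x^n$ chosen by the $n$ replicas and the pattern of coincidences among the Poisson points that they use. These data determine all inner products $v_i\cdot v_j$, $i,j\leq n$. The multivariate Mecke formula \cite[Theorem 4.4]{LP} turns the sum over the distinct points into an integral against their intensities, the points being added to the processes in $M(\ball)$.

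In this integral, translate the points used by the first replica: $y_a\mapsto y_a+tx^1_a$. This multiplies $M(dv)$ by $e^{tv_1\cdot v}$. So the weights of the $n$ replicas are multiplied by $\exp(t\sum_{l\leq n}v_1\cdot v_l)$, the intensities by $\exp(-t\,r\cdot x^1)$, and $M(\ball)$ by $\int e^{tv_1\cdot v}\mu(dv)$. Since $\|v_1\|^2-r\cdot x^1=\qb$, we get
\[
\E[F]=\E\left[F\,\frac{\exp\big(t\qb+t\sum_{l=2}^nq_{1l}\big)}{\big(\int e^{tv_1\cdot v}\mu(dv)\big)^n}\right]\qquad\text{for all }t\in\R\ .
\]
Differentiation at $t=0$ gives \eqref{eqn:gg} with $\qb$ in place of $\E[q_{12}]$. The case $n=1$, $F=1$ shows that these two numbers agree.
\end{proof}

\subsubsection{Prescribed sections}

\begin{prop}
\label{prop:sharp}
\begin{enumerate}
\item[(i)] Let $d\geq1$ and let $\pi_0$ be a probability measure on the unit sphere of $\R^d$. There is a solution $\mu$ of \eqref{eqn:gg} with the following property. Almost surely, there are an affine subspace $L$ and a similarity $T$ from $\R^d$ onto $L$ such that $S\cap L=T(\supp\pi_0)$ and $\mu|_L$ is equivalent to $\pi_0\circ T^{-1}$.
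\item[(ii)] Let $d\geq2$ and $R<\max\{1,\sqrt d/2\}$. There is a solution of \eqref{eqn:gg} such that, almost surely, some $d$-dimensional section of $S$ lies on no sphere of radius at most $R$.
\item[(iii)] There is a solution of \eqref{eqn:gg} that almost surely has no atoms and whose support lies on no sphere of $\hilbert$.
\end{enumerate}
\end{prop}

\begin{proof}
We use \eqref{eqn:example}. Choose a point $y_a\in\Pi_a$ for each $a$, and identify $E_y:=\operatorname{span}\{e_{a,y_a}:a\leq k\}$ with $\R^k$. A configuration that uses any other Poisson point is at distance at least $\min_ar_a$ from $E_y$. Therefore
\begin{equation}
S\cap E_y=\supp\pi,\qquad \mu|_{E_y}(dx)\propto e^{x\cdot y}\pi(dx)\ .
\label{eqn:section}
\end{equation}
Write $\one=(1,\dots,1)\in\R^k$.

(i) Take $k=d+1$, $\alpha=1/(2\sqrt k)$ and $r=\alpha\one/4$. Identify $\R^d$ with $\one^\perp$ and set $Tu=\alpha\one+\alpha u/2$. For $\|u\|=1$, the vector $x=Tu$ has $\|x\|\leq1$ and $x_a\geq\alpha/2>r_a$. Moreover $\|x\|^2-r\cdot x=(3k+1)\alpha^2/4$ does not depend on $u$. So we may take $\pi=\pi_0\circ T^{-1}$, and \eqref{eqn:section} gives the claim.

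(ii) Suppose first that $R<1$. Take $k=d$, $\qb\in(0,1)$ with $\sqrt{\qb}>R$, and $r=\eta\one$. For small $\eta>0$, the set $X$ contains a closed cap, centered on the positive diagonal, of the sphere $\{\|x\|^2-r\cdot x=\qb\}$. This sphere has center $r/2$ and radius larger than $\sqrt{\qb}$. Let $\pi$ be the uniform measure on the cap. As $d\geq2$, the cap spans $\R^d$ affinely, so it lies on no smaller sphere.

Suppose now that $R<\sqrt d/2$. Take $k=d+1$, with standard basis $e_0,\dots,e_d$, and $0<\qb\leq1/4$. Set $r_0=\frac32\sqrt{\qb}$ and $r_a=1-\qb$ for $1\leq a\leq d$. The points $2\sqrt{\qb}\,e_0,e_1,\dots,e_d$ belong to $X$, and we let $\pi$ be uniform on them. As $\qb\to0$, their circumradius tends to that of $0,e_1,\dots,e_d$, which is $\sqrt d/2$.

(iii) Take the first example in (ii) with $d=2$. The measure $\mu$ is the sum of its restrictions to the countably many planes $E_y$, and these restrictions have no atoms. If $S$ were on a sphere with center $c$, the projection of $c$ on each $E_y$ would be $r/2$. Then $c\cdot e_{a,y}=\eta/2$ for infinitely many orthonormal vectors, which is impossible.
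\end{proof}

\section{Geometry of the Limiting Gibbs Measure}
\label{sec:geom}

\subsection{The Disorder Seen from the Replicas}

We start with an estimate that uses no stability. For $1\leq n\leq N$, $w\in\ball^N$ and $h\in\R^N$, define
\[
\Delta_{n,N}(w,h):=\min_{\|\rho\|\leq2n}\Big\{\sum_{j\leq n}|\rho\cdot w_j-h_j|+\sum_{n<j\leq N}(\rho\cdot w_j-h_j)_++\Big(\|\rho\|^2-\sum_{j\leq n}h_j\Big)_+\Big\}\ .
\]
One may restrict $\rho$ to the span of the $w_j$. Thus the minimum is attained, and it depends on $w$ only through the Gram matrix. The function $\Delta_{n,N}$ is Lipschitz in $(w,h)$.

We need two facts. Let $\gamma$ be the standard Gaussian measure on $\R^D$, and let $P$ be a probability measure with a log-concave density with respect to $\gamma$ and with mean $b$. The Brascamp-Lieb inequality \cite{BL} gives
\begin{equation}
\operatorname{Var}_P(f)\leq\lambda^2\qquad\text{for every $\lambda$-Lipschitz }f\ .
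\label{eqn:bl}
\end{equation}
Harg\'e's inequality \cite{Harge} states that
\begin{equation}
\int f(x-b)\,P(dx)\leq\int f\,d\gamma\qquad\text{for every convex }f\ .
\label{eqn:harge}
\end{equation}

\begin{lem}
Let $\nu$ be a probability measure on $\ball$, let $\lambda\geq1$, and let $g$ be a standard cylindrical Gaussian vector. Sample $v_1,\dots,v_N$ from $G(dv)\propto e^{\lambda g\cdot v}\nu(dv)$, and put $h_j=g\cdot v_j/\lambda$. Then
\[
\E\,\Delta_{n,N}(v,h)\leq 3N/\lambda\ .
\]
\label{lem:disorder}
\end{lem}

\begin{proof}
Assume first that $\nu$ is carried by $\R^D$. The function $f(x)=\log\int e^{\lambda x\cdot v}\nu(dv)$ is convex and $\lambda$-Lipschitz. Its gradient at $g$ is $\lambda m$, where $m$ is the barycenter of $G$. Write $\E'$ for the conditional expectation given $v_1,\dots,v_n$. Under this conditioning, the density of $g$ with respect to $\gamma$ is proportional to
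\[
\exp\Big(\lambda g\cdot\sum_{j\leq n}v_j-nf(g)\Big)\ ,
\]
which is log-concave. Set $\rho=\E'g/\lambda$. Integration by parts gives
\begin{equation}
\rho=\sum_{j\leq n}v_j-n\,\E'm\ ,
\label{eqn:rho}
\end{equation}
so $\|\rho\|\leq2n$. We bound the three terms of $\Delta_{n,N}$ at this $\rho$.

For $j\leq n$ we have $\E'h_j=\rho\cdot v_j$. Thus \eqref{eqn:bl} yields
\begin{equation}
\E|\rho\cdot v_j-h_j|\leq1/\lambda\ .
\label{eqn:first}
\end{equation}

For $j>n$, the replica $v_j$ has law $G$ given $g,v_1,\dots,v_n$. Hence
\[
\E\big[e^{\lambda^2(\rho\cdot v_j-h_j)}\,\big|\,g,v_1,\dots,v_n\big]=e^{f(\lambda\rho)-f(g)}\leq e^{\E'f(g)-f(g)}\ ,
\]
by Jensen's inequality. So $Y=\lambda^2(\rho\cdot v_j-h_j)+f(g)-\E'f(g)$ satisfies $\E Y_+\leq\E e^Y\leq1$. By \eqref{eqn:bl}, $\E|f(g)-\E'f(g)|\leq\lambda$. We conclude that
\[
\E(\rho\cdot v_j-h_j)_+\leq(1+\lambda)/\lambda^2\leq2/\lambda\ .
\]

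Finally, convexity and \eqref{eqn:harge} give
\[
\E'f(g)-\lambda^2\rho\cdot\E'm\leq\E'f(g-\lambda\rho)\leq\E f(g)\ .
\]
Together with \eqref{eqn:rho}, this shows that
\[
\|\rho\|^2-\sum_{j\leq n}\rho\cdot v_j=-n\,\rho\cdot\E'm\leq\frac n{\lambda^2}\big(\E f(g)-\E'f(g)\big)\ .
\]
Since $\operatorname{Var}_\gamma(f)\leq\lambda^2$, the right side has $L^1$ norm at most $n/\lambda$. By \eqref{eqn:first}, the last term of $\Delta_{n,N}$ has mean at most $2n/\lambda$. The three bounds add up to $(2N+n)/\lambda$.

For general $\nu$, apply this to its images under projections $P_D$ of rank $D$ that increase to the identity. We have $g\cdot P_Dv\to g\cdot v$ and $e^{\lambda g\cdot P_Dv}\to e^{\lambda g\cdot v}$ in $L^1$ of $\nu$ times the law of $g$. Hence the joint law of the replicas and their energies converges to that of $(v,h)$. Continuity of $\Delta_{n,N}$ and Fatou's lemma finish the proof.
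\end{proof}

\subsection{Stability and the First-Order Identities}

For a stable measure, the energy of a replica is asymptotically determined by its norm.

\begin{lem}
Suppose that $\mu_\tau\distrib\mu$. There is a measurable isometry-invariant function $\qb=\qb(\mu)\in[0,1]$ such that $\qb(\mu_t)=\qb(\mu)$ a.s.\ for $t\in\tau\N$ and, if $v_1$ is sampled from $\mu_t$,
\[
\E\Big|\frac{B_t\cdot v_1}t-\big(\|v_1\|^2-\qb\big)\Big|\longrightarrow0\qquad\text{as }t\to\infty,\ t\in\tau\N\ .
\]
\label{lem:energy}
\end{lem}

\begin{proof}
Jensen's inequality and the Gaussian Poincar\'e inequality give, for any initial measure,
\begin{equation}
-t/2\leq\E[\log Z_t\,|\,\mu]\leq0,\qquad\operatorname{Var}(\log Z_t\,|\,\mu)\leq t\ .
\label{eqn:logZ}
\end{equation}
The ratio $Z_{s+t}/Z_s$ is the partition function at time $t$ of the process started from $\mu_s$. So the increments $\log Z_{(k+1)\tau}-\log Z_{k\tau}$ form a stationary integrable sequence. By the ergodic theorem, $t^{-1}\log Z_t$ converges in $L^1$ along $\tau\N$. By \eqref{eqn:logZ} applied to $\mu_{k\tau}$, it converges along the reals as well. Call the limit $-\qb/2$. The variance bound shows that it is also the limit of $t^{-1}\E[\log Z_t|\mu]$. Hence $\qb$ is an isometry-invariant function of $\mu$ with values in $[0,1]$. Since $\log Z_{s+t}$ and $\log(Z_{s+t}/Z_s)$ have the same growth rate in $t$, we have $\qb(\mu_s)=\qb(\mu)$ for $s\in\tau\N$.

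For $\theta>0$, let $Z_t^\theta=\int e^{\theta B_t\cdot v-\theta^2t\|v\|^2/2}\mu(dv)$. Given $\mu$, it has the law of $Z_{\theta^2t}$. Therefore
\[
\frac1t\log\int e^{(\theta-1)B_t\cdot v-(\theta^2-1)t\|v\|^2/2}\mu_t(dv)=\frac1t\log\frac{Z^\theta_t}{Z_t}\longrightarrow-\frac{\theta^2-1}2\,\qb
\]
in probability. Put $h_1=B_t\cdot v_1/t$. Markov's inequality under $\mu_t$ shows that the positive part of
\[
(\theta-1)\Big(h_1-\frac{\theta+1}2\big(\|v_1\|^2-\qb\big)\Big)
\]
tends to zero in probability. Taking $\theta=1\pm\delta$ with $\delta$ arbitrarily small, we get $h_1-\|v_1\|^2+\qb\to0$ in probability.

To obtain convergence in $L^1$, note that $\mu_t$ is the measure $G$ of Lemma \ref{lem:disorder} for
\begin{equation}
\nu(dv)\propto e^{-t\|v\|^2/2}\mu(dv),\qquad\lambda=\sqrt t,\qquad g=B_t/\sqrt t\ .
\label{eqn:dictionary}
\end{equation}
Hence $\E(|h_1|-2)_+\leq\E\Delta_{1,1}\leq3/\sqrt t$ for $t\geq1$, which suffices.
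\end{proof}

It is classical that \eqref{eqn:gg} implies \eqref{eqn:ac}, and that \eqref{eqn:ac} is the infinitesimal form of stability \cite{AC,GG}. Bianchi, Contucci and Knauf \cite{BCK} showed that the higher-order polynomial consequences of stability all follow from those of second order. For the family of all powers of the overlap, Panchenko \cite{PanUnif} combined the two properties into one. Here we need invariance for a positive time, from the identities for a single covariance.

\begin{thm}
The following are equivalent:
\begin{enumerate}
\item[(a)] the law of the overlap array is a mixture of laws that satisfy \eqref{eqn:gg};
\item[(b)] $\mu$ satisfies \eqref{eqn:ac};
\item[(c)] $\mu_t\distrib\mu$ for every $t>0$;
\item[(d)] $\mu$ is stable.
\end{enumerate}
When they hold, $\mu$ satisfies \eqref{eqn:gg} if and only if $\qb$ is a.s.\ constant, and then $\qb=\E[q_{12}]$.
\label{thm:equiv}
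\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). As \eqref{eqn:ac} is linear in the law, we may assume \eqref{eqn:gg}. Let $\alpha=\E[F]\E[q_{12}]$ and $\beta=\E[F\sum_{i<j\leq n}q_{ij}]$. By exchangeability, \eqref{eqn:gg} holds with any replica in the role of the first. This gives
\[
\sum_{i\leq n}\E[Fq_{i,n+1}]=\alpha+\frac{2\beta}n,\qquad (n+1)\,\E[Fq_{n+1,n+2}]=2\alpha+\frac{2\beta}n\ .
\]
Thus $\E[Fa_n]=\beta-(n\alpha+2\beta)+(n\alpha+\beta)=0$.

(b)$\Rightarrow$(c). It\^o's formula applied to \eqref{eqn:cavity} gives
\[
\frac d{dt}\,\E\,\mu_t^{\otimes n}(F)=\E\,\mu_t^{\otimes(n+2)}(Fa_n)\ .
\]
So it is enough to show that $\mu_t$ satisfies \eqref{eqn:ac} for each $t$. Fix $K>1$, let $\chi(y)=\min\{K,\max\{e^y,1/K\}\}$, and set
\[
u(v)=\E_z\,\chi\Big(B_t\cdot v+z\sqrt{t(1-\|v\|^2)}\Big)\ ,
\]
where $z$ is an independent standard Gaussian variable. Write $u_i=u(v_i)$, with replicas sampled from $\mu$. The average of $u_1\cdots u_{n+k}$ over $B_t$ is the expectation of a bounded continuous function of a centered Gaussian vector with variances $t$ and covariances $tq_{ij}$. It is therefore a test function of order $n+k$, and \eqref{eqn:ac} yields
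\begin{equation}
\E[Fu_1\cdots u_{n+k}\,a_{n+k}]=0\qquad\text{for all }k\geq0\ .
\label{eqn:ack}
\end{equation}
Introduce $U=\int u\,d\mu$, $V=\int u(v)v\,\mu(dv)$ and $m=\int v\,\mu(dv)$. Let $A_0$, $A_1$, $A_2$ be the integrals with respect to $\mu^{\otimes n}$ of $Fu_1\cdots u_n$ multiplied, respectively, by $1$, by $\sum_{i\leq n}v_i$, and by $\sum_{i<j\leq n}q_{ij}$. Define $\mathcal D\psi(x)=n\psi(x)+x\psi'(x)$. For $\psi(x)=x^k$ we have $\mathcal D\psi=(n+k)\psi$, and expanding $a_{n+k}$ turns \eqref{eqn:ack} into
\begin{multline*}
\E\Big[A_2\,\psi+(A_1\cdot V)\,\psi'+\tfrac12A_0\|V\|^2\,\psi''\\
-(A_1\cdot m)\,\mathcal D\psi-A_0(V\cdot m)\,(\mathcal D\psi)'+\tfrac12A_0\|m\|^2\,(\mathcal D+1)\mathcal D\psi\Big]=0\ ,
\end{multline*}
all functions being evaluated at $U\in[1/K,K]$. The coefficients are bounded, and polynomials are dense in $C^2([1/K,K])$. So the identity extends to $\psi(x)=x^{-n}$, for which $\mathcal D\psi=0$. It then reads
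\[
\E\Big[\frac{A_2}{U^n}-n\frac{A_1\cdot V}{U^{n+1}}+\frac{n(n+1)}2\,\frac{A_0\|V\|^2}{U^{n+2}}\Big]=0\ .
\]
This is \eqref{eqn:ac} for the measure $u\mu/U$. As $K\to\infty$, dominated convergence shows that $u\to e^{B_t\cdot v+t(1-\|v\|^2)/2}$ in $L^1(\mu)$ a.s. Hence $u\mu/U\to\mu_t$ in total variation, and $\mu_t$ satisfies \eqref{eqn:ac}.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Sample the replicas from $\mu_t$ with $t\in\tau\N$, and let $\varphi$ be bounded and measurable. Gaussian integration by parts, conditionally on $\mu$, gives
\[
\E\Big[\varphi(\qb)F\,\frac{B_t\cdot v_1}t\Big]=\E\Big[\varphi(\qb)F\Big(\|v_1\|^2+\sum_{l=2}^nq_{1l}-nq_{1,n+1}\Big)\Big]\ .
\]
The joint law of $\qb$ and the Gram matrix of the replicas does not depend on $t$. Letting $t\to\infty$ and using Lemma \ref{lem:energy}, we obtain
\begin{equation}
\E\Big[\varphi(\qb)F\Big(nq_{1,n+1}-\qb-\sum_{l=2}^nq_{1l}\Big)\Big]=0\ .
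\label{eqn:ggcond}
\end{equation}
For $n=1$ this says that $\E[q_{12}\,|\,\qb]=\qb$. For general $n$, taking $F$ in a countable dense family, it says that almost every conditional law given $\qb$ satisfies \eqref{eqn:gg}. This proves (a), and it proves \eqref{eqn:gg} when $\qb$ is constant.

Conversely, suppose that $\mu$ satisfies \eqref{eqn:gg}. Comparison with \eqref{eqn:ggcond} gives $\E[F\qb]=\E[F]\E[q_{12}]$ for all test functions. Since $\qb$ is a function of the overlap array, $\qb=\E[q_{12}]$ a.s.
\end{proof}

Arguin and Chatterjee conjectured that the solutions of \eqref{eqn:gg} are the extreme points of the convex set of laws satisfying (c) \cite[Conjecture 2]{ArCh}. By \eqref{eqn:ggcond}, conditioning on $\qb$ preserves (a). So an extreme law has constant $\qb$, and it does satisfy \eqref{eqn:gg}. The converse fails. Indeed, mix the law of \eqref{eqn:example} with that of a point mass $\delta_w$, where $\|w\|^2=\qb$. Both satisfy \eqref{eqn:gg} with the same mean overlap, so the mixture does too, and it is not extreme.

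\subsection{Empty Spheres and Singularity}

By Theorem \ref{thm:equiv}, the hypothesis of the next theorem holds whenever $\mu$ satisfies \eqref{eqn:gg} or \eqref{eqn:ac}. It also holds for every limiting Gibbs measure of a Gaussian spin glass as in Section 1, at any $\beta>0$ where the limiting free energy exists and is differentiable \cite[Corollary 1.11]{ArCh}.

\begin{thm}
Let $\mu$ be stable, and let $\qb\in[0,1]$ be as in Lemma \ref{lem:energy}. Almost surely, for every $n\geq1$ and all $w_1,\dots,w_n\in S$, there is $c\in\hilbert$ such that
\begin{equation}
\|v\|^2-2c\cdot v\geq\qb\quad\text{for all }v\in S,\quad\text{with equality at }w_1,\dots,w_n\ ,
\label{eqn:empty}
\end{equation}
and
\begin{equation}
4\|c\|^2\leq\sum_{j\leq n}\big(\|w_j\|^2-\qb\big)\ .
\label{eqn:center}
\end{equation}
In particular, the sphere with center $c$ and squared radius
\begin{equation}
\qb+\|c\|^2\leq\qb+\frac n4(1-\qb)\leq\max\Big\{1,\frac n4\Big\}
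\label{eqn:radius}
\end{equation}
passes through $w_1,\dots,w_n$ and has no point of $S$ inside.
\label{thm:main}
\end{thm}

\begin{proof}
Fix $n\leq N$, and sample the replicas from $\mu_t$ with $t\in\tau\N$, $t\geq1$. Lemma \ref{lem:disorder}, applied conditionally on $\mu$ with the choices \eqref{eqn:dictionary}, gives
\[
\E\,\Delta_{n,N}\big(v,(B_t\cdot v_j/t)_{j\leq N}\big)\leq3N/\sqrt t\ .
\]
Since $\Delta_{n,N}$ is Lipschitz, Lemma \ref{lem:energy} implies that
\[
\E\,\Delta_{n,N}\big(v,(\|v_j\|^2-\qb)_{j\leq N}\big)\longrightarrow0\qquad\text{as }t\to\infty\ .
\]
The quantity under the expectation is a function of the Gram matrix of the replicas and of $\qb=\qb(\mu_t)$. By stability, its law does not depend on $t$. It therefore vanishes almost surely for replicas sampled from $\mu$ itself.

Thus for each $N$ there is a vector $\rho$ with
\[
\rho\cdot v_j\leq\|v_j\|^2-\qb\quad(j\leq N),\qquad\|\rho\|^2\leq\sum_{j\leq n}\big(\|v_j\|^2-\qb\big)\ ,
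\]
and with equality in the first relation for $j\leq n$. Let $2c$ be a weak limit point of these vectors as $N\to\infty$. The replicas are a.s.\ dense in $S$, so \eqref{eqn:empty} and \eqref{eqn:center} hold for $w_j=v_j$, $j\leq n$. By exchangeability, they hold a.s.\ for all finite families of replicas simultaneously.

Almost surely, every neighborhood of every point of $S$ contains infinitely many replicas. Arbitrary points $w_1,\dots,w_n\in S$ are therefore norm limits of families of $n$ replicas with distinct indices. The corresponding centers are bounded, and any weak limit point of them satisfies \eqref{eqn:empty} and \eqref{eqn:center}. Finally, \eqref{eqn:empty} can be rewritten as $\|v-c\|^2\geq\qb+\|c\|^2$.
\end{proof}

In the corollaries below, the exceptional null event does not depend on the subspace or on the reference measure. These may therefore be chosen depending on $\mu$.

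\begin{cor}
Let $\mu$ be stable. Almost surely, for every affine subspace $L$ of finite dimension $d\geq1$, the section $S\cap L$ lies on a sphere of $L$ of radius at most
\[
\max\{1,\sqrt d/2\}\ .
\]
For every $d\geq2$ this constant is the best possible, even among solutions of \eqref{eqn:gg}.
\label{cor:sections}
\end{cor}

\begin{proof}
We may assume that $S\cap L$ has at least two points. Let $L'\subset L$ be its affine hull, and choose an affine basis $w_0,\dots,w_k\in S$ of $L'$, so that $k\leq d$. Let $o\in L'$ and $R$ be the circumcenter and the circumradius of these points. For any $w\in S\cap L$, Theorem \ref{thm:main} provides a sphere of $\hilbert$ through $w_0,\dots,w_k,w$. Its intersection with $L'$ must be the circumsphere. Hence $\|w-o\|=R$.

It remains to bound $R$. Write $o=\sum_j\lambda_jw_j$ with $\sum_j\lambda_j=1$. Then
\[
R^2=\sum_j\lambda_j\|w_j-o\|^2=\sum_j\lambda_j\|w_j\|^2-\|o\|^2\ .
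\]
If all $\lambda_j$ are positive, this is at most $1$. Otherwise at most $d$ of them are positive. Apply Theorem \ref{thm:main} to the corresponding points only, and let $c$ be the center. By \eqref{eqn:empty},
\[
\lambda_j\big(\|w_j\|^2-2c\cdot w_j-\qb\big)\leq0\qquad\text{for every }j\ ,
\]
because the second factor vanishes when $\lambda_j>0$ and is non-negative in all cases. Summing over $j$ and using \eqref{eqn:radius}, we find
\[
R^2\leq\qb+2c\cdot o-\|o\|^2\leq\qb+\|c\|^2\leq\max\{1,d/4\}\ .
\]
Optimality is Proposition \ref{prop:sharp}(ii).
\end{proof}

Thus a $d$-dimensional section has Hausdorff dimension at most $d-1$. No three distinct points of $S$ are collinear, and every triangle with vertices in $S$ has circumradius at most $1$. Together with Proposition \ref{prop:sharp}(i), the corollary characterizes the sections: a non-empty compact subset of $\R^d$ is similar to a section of the support of a stable measure if and only if it lies on a sphere.

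Following Borell \cite{Borell}, call a probability measure $\nu$ on $\hilbert$ \emph{convex} if
\[
\nu\big((1-\theta)K+\theta K'\big)\geq\min\{\nu(K),\nu(K')\}
\]
for all compact sets $K,K'$ and all $0<\theta<1$. Log-concave measures are convex. Among them are the Gaussian measures and the uniform measures on finite-dimensional balls.

\begin{cor}
Let $\mu$ be stable. Almost surely, $\nu(S)=0$ for every non-atomic convex measure $\nu$ on $\hilbert$. In particular, $\mu$ is singular with respect to all these measures.
\label{cor:singular}
\end{cor}

\begin{proof}
Suppose that $\nu(S)>0$. As $\nu$ has no atoms, there are disjoint compact sets $K,K'\subset S$ of positive measure. For $0<\theta<1$, the set $K_\theta=(1-\theta)K+\theta K'$ does not meet $S$, since $S$ has no three collinear points. Hence $K_\theta\subset\{v:0<\operatorname{dist}(v,K)\leq2\theta\}$. The latter sets decrease to the empty set as $\theta\to0$, so $\nu(K_\theta)\to0$. This contradicts the convexity of $\nu$.
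\end{proof}

Lebesgue singularity also follows from the identities for any single polynomial covariance. For the SK model, in terms of the site overlap, the relevant polynomial is $q^2$.

\begin{cor}
Let $\xi(q)=\sum_{p=1}^Pb_pq^p$ with $b_p\geq0$, $b_P>0$ and $\xi(1)=1$. Suppose that the array $(\xi(q_{ij}))_{i\neq j}$ satisfies \eqref{eqn:gg} or \eqref{eqn:ac}. Almost surely, for every affine subspace $L$ of finite dimension $d\geq1$, the section $S\cap L$ lies in the zero set of a polynomial of degree exactly $2P$ on $L$. In particular, it has Lebesgue measure zero in $L$.
\end{cor}

\begin{proof}
The continuous map $\phi(v)=\bigoplus_p\sqrt{b_p}\,v^{\otimes p}$ satisfies $\phi(v)\cdot\phi(w)=\xi(v\cdot w)$. By Theorem \ref{thm:equiv}, the image of $\mu$ under $\phi$ is stable, and its support contains $\phi(S)$. The span of $\phi(L)$ is finite-dimensional. By Corollary \ref{cor:sections}, the function $\xi(\|v\|^2)=\|\phi(v)\|^2$ agrees on $S\cap L$ with an affine function of $\phi(v)$, that is, with a polynomial in $v$ of degree at most $P$. On the other hand, $\xi(\|v\|^2)$ has degree $2P$ on $L$. The difference of the two is the required polynomial.
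\end{proof}

\end{document}
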